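\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\BX}{\boldsymbol{\mathcal{X}}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\FC}{\mathfrak{C}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Wbar}{\overline{W}_1}
\newcommand{\LB}{\alpha^{\mathsf{LB}}}
\newcommand{\UB}{\alpha^{\mathsf{UB}}}
\newcommand{\aOT}{\alpha_{\mathsf{OT}}}
\newcommand{\arel}{\alpha_{\mathsf{relax}}}
\newcommand{\eL}{\epsilon_{\mathsf{LSIP}}}
\newcommand{\esub}{\tilde{\epsilon}_{\mathsf{sub}}}
\newcommand{\etheo}{\epsilon_{\mathsf{theo}}}
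\newcommand{\LP}{\mathsf{LP}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lspan}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[Feasible approximation of multi-marginal optimal transport]{An elementary proof of the Neufeld--Xiang theorem on feasible approximation of multi-marginal optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Neufeld and Xiang that their cutting-plane algorithm for multi-marginal optimal transport (MMOT) returns feasible primal and dual solutions whose values differ by an explicitly bounded and arbitrarily small amount. The assumptions, the algorithm, and the constants are unchanged. The proof needs no semi-infinite programming theory, separation theorem, or decomposition of measures along faces. A finite subcover of a sphere starts the algorithm, a packing argument stops it, and a single identity between barycentric coordinates justifies the mesh refinement. A pigeonhole argument shows that the mesh size tends to zero in every norm, where the original argument covers the Euclidean norm. We also show that the accompanying error bound for costs that are Lipschitz only on a subset needs a different hypothesis, and we prove a corrected version.
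\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper is concerned with the correctness of a numerical method for multi-marginal optimal transport (MMOT) whose marginals need not be discrete. The data are probability measures $\mu_1,\ldots,\mu_N$ on spaces $\CX_1,\ldots,\CX_N$ and a cost $f$ on $\BX:=\CX_1\times\cdots\times\CX_N$. The problem and its dual read
\begin{align}
\aOT&:=\inf\bigg\{\int_{\BX}f\dd\mu:\mu\in\Gamma(\mu_1,\ldots,\mu_N)\bigg\},\tag{$\mathsf{OT}$}\label{eqn:ot}\\
\aOT^*&:=\sup\bigg\{\sum_{i=1}^N\int_{\CX_i}h_i\dd\mu_i: h_i\in\CL^1(\mu_i),\ \sum_{i=1}^Nh_i(x_i)\le f(\bx)\ \ \forall\bx\in\BX\bigg\}.\tag{$\mathsf{OT}^*$}\label{eqn:dual}
\end{align}

\begin{definition}[Coupling]
A coupling of $\mu_1,\ldots,\mu_N$ is a Borel probability measure on $\BX$ whose $i$-th marginal is $\mu_i$ for every $i$. These measures form the set $\Gamma(\mu_1,\ldots,\mu_N)$.
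\end{definition}

Alfonsi, Coyaud, Ehrlacher, and Lombardi \cite{ACEL} relaxed \eqref{eqn:ot} by testing each marginal against finitely many functions. Neufeld and Xiang \cite{NX} turned such a relaxation into an algorithm with feasible output. They test against the hat functions of a triangulation, solve the dual of the relaxation by cutting planes, and then repair the marginals by an operation called reassembly. Their main theorem \cite[Theorem~4.8]{NX} states that this yields feasible solutions of \eqref{eqn:ot} and \eqref{eqn:dual}, bounds the gap between their values, and shows that longest-edge bisection makes the gap as small as desired.

To our knowledge, the proof in \cite{NX} is the only one so far. It obtains the initial set of constraints from a separation theorem and from duality and discretization results in linear semi-infinite programming \cite[Theorem~8.1, Corollary~9.3.1]{GL}, and it quotes termination from \cite[Theorem~11.2]{GL}. The error in the marginals is estimated by splitting a measure over the relative interiors of all faces. The refined meshes are shown to be triangulations through an analysis of four cases.

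Several individual steps have counterparts elsewhere. The packing argument for the termination of cutting-plane methods goes back to Cheney and Goldstein \cite{CG} and Kelley \cite{Kelley}. Gluing with a product of optimal kernels is the shadow construction of Eckstein and Nutz \cite[Definition~3.1]{EN}. De Pascale, Nenna, and Pinheiro \cite[Theorem~A]{DNP} bound the error in the marginals, even in $W_\infty$, for any localized partition of unity. We claim no novelty for these three steps, and we include their proofs, which take a few lines each.

Bisecting an edge in all simplices that share it is a classical operation, namely a stellar subdivision; see \cite{KrK} for its use with longest edges. For Euclidean lengths, the decay of diameters under longest-edge bisection is quantified by Kearfott \cite{Kearfott}, and a short proof for whole triangulations is given by Korotov and K\v{r}\'{\i}\v{z}ek \cite[Proposition~A.1]{KK}. These proofs, like the one in \cite{NX}, use that new edges are at most $\sqrt3/2$ times as long as the bisected edge. The theorem of \cite{NX} allows any norm, and then this estimate can fail (Remark~\ref{rmk:norm}). Bisection trees for several norms are studied numerically in \cite{SCH}.

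Our contributions are as follows.
\begin{enumerate}[label=(\arabic*)]
\item We prove \cite[Theorem~4.8]{NX} in full, including that the algorithm can be started and that it stops (Theorem~\ref{thm:main}). No result of \cite{NX} or \cite{GL} is used. The only outside tools are finite linear programming duality and the existence of optimal couplings of two measures, both of which are needed just to define the algorithm.
\item We replace the separation and semi-infinite duality arguments by a direct use of compactness. The constraints that block a direction of escape give an open cover of the unit sphere, and any finite subcover is a valid initial set (Proposition~\ref{prop:start}).
\item We replace the case analysis for bisection by one identity between barycentric coordinates, and we prove the decay of the mesh size from the triangle inequality and the pigeonhole principle (Proposition~\ref{prop:bisection}). This covers all norms. We know of no earlier source for the latter argument.
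\item The proof in \cite{NX} uses the globally Lipschitz case of a more general error bound, \cite[Theorem~2.11]{NX}. That case is correct, but the general statement is false (Remark~\ref{rmk:counter}). We prove its conclusions under a corrected hypothesis (Theorem~\ref{thm:polish}). Our proof of the main theorem does not depend on this.
\end{enumerate}

Section~\ref{sec:approx} recalls moment sets and reassembly, Section~\ref{sec:mesh} treats triangulations, and Section~\ref{sec:algo} states the algorithm and the main theorem. Section~\ref{sec:ext} discusses more general costs. All proofs are collected in Section~\ref{sec:proofs}.

\section{Approximation of multi-marginal optimal transport}\label{sec:approx}

\subsection{Settings and notations}

The spaces $(\CX_i,d_{\CX_i})$ are Polish, and $\BX$ carries the metric $\sum_id_{\CX_i}(x_i,z_i)$. We write $\CP_1(\CY)$ for the Borel probability measures with finite first moment on a Polish space $\CY$, and we assume $\mu_i\in\CP_1(\CX_i)$. The $i$-th marginal of a measure $\hat\mu$ on $\BX$ is $\hat\mu_i$. A solution of an optimization problem is $\epsilon$-optimal if it is feasible and its value is within $\epsilon$ of the optimal value. We use two textbook facts.
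\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} For $\mu,\nu\in\CP_1(\CY)$, the infimum $W_1(\mu,\nu):=\inf_{\gamma\in\Gamma(\mu,\nu)}\int d_{\CY}\dd\gamma$ is attained \cite[Theorem~4.1]{Villani}.
\item\label{F2} If a finite linear program has an optimal solution, then so does its dual, and the two optimal values agree.
\end{enumerate}

\subsection{The approximation scheme}

The next two notions are taken from \cite{NX}.

\begin{definition}[Moment set]
For $\mu\in\CP_1(\CY)$ and $\CG\subseteq\CL^1(\mu)$, the moment set $[\mu]_{\CG}$ consists of all $\nu\in\CP_1(\CY)$ under which every $g\in\CG$ is integrable with $\int g\dd\nu=\int g\dd\mu$. Its radius is
\[
\Wbar(\mu,[\mu]_{\CG}):=\sup\big\{W_1(\mu,\nu):\nu\in[\mu]_{\CG}\big\}.
\]
\end{definition}

\begin{definition}[Reassembly]\label{def:reassembly}
A reassembly of $\hat\mu\in\CP_1(\BX)$ is a measure $\tilde\mu\in\Gamma(\mu_1,\ldots,\mu_N)$ for which some $\gamma\in\Gamma(\hat\mu,\tilde\mu)$ satisfies
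\[
\int d_{\CX_i}(x_i,z_i)\,\gamma(\mathrm{d}\bx,\mathrm{d}\bz)=W_1(\hat\mu_i,\mu_i)\qquad\forall 1\le i\le N.
\]
\end{definition}

\begin{lemma}[Existence and cost of reassemblies]\label{lem:reassembly}
Every $\hat\mu\in\CP_1(\BX)$ has a reassembly. For every reassembly $\tilde\mu$ of $\hat\mu$ and every $L$-Lipschitz function $F:\BX\to\R$,
\[
\int F\dd\tilde\mu\le\int F\dd\hat\mu+L\sum_{i=1}^NW_1(\hat\mu_i,\mu_i).
\]
\end{lemma}

\begin{proof}
Deferred to Section~\ref{ssec:proof-approx}.
\end{proof}

\section{Explicit construction of moment sets in the Euclidean case}\label{sec:mesh}

Fix any norm $\|\cdot\|$ on $\R^d$. A $d$-simplex $C$ is the convex hull of a set $V(C)$ of $d+1$ affinely independent points. Its faces are the convex hulls of the subsets of $V(C)$, the empty set included. A \emph{triangulation} is a non-empty finite collection $\FC$ of $d$-simplices, any two of which meet in a common face. We write $U(\FC)$ for the union of its simplices and $V(\FC)$ for the set of their vertices. The \emph{mesh size} $\eta(\FC)$ is the length of a longest edge. Since the norm is convex, this is also the largest diameter of a simplex in $\FC$.

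\subsection{Test functions}

For $x\in C$, let $\lambda^C_x$ be the unique probability measure that is concentrated on $V(C)$ and has mean $x$. Its masses $\lambda^C_x(v)$ are the barycentric coordinates of $x$. Regarding $\lambda^C_x$ as a measure on all of $\R^d$ allows us to compare different simplices.

\begin{lemma}[Characterization of triangulations]\label{lem:bary}
Two $d$-simplices $C,C'$ meet in a common face if and only if $\lambda^C_x=\lambda^{C'}_x$ for all $x\in C\cap C'$.
\end{lemma}

\begin{proof}
Deferred to Section~\ref{ssec:proof-mesh}.
\end{proof}

For a triangulation $\FC$ and $v\in V(\FC)$, we can therefore define the \emph{hat function} $g_v:U(\FC)\to[0,1]$ by $g_v(x):=\lambda^C_x(v)$, using any $C\in\FC$ that contains $x$. These are the simplicial test functions of \cite{NX}. Each is affine on each of the finitely many closed sets $C\in\FC$, and hence continuous. Directly from the definition,
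\begin{equation}\label{eqn:hat}
\sum_{v\in V(\FC)}g_v=1,\qquad g_v(w)=\mathbf{1}_{\{v=w\}}\ \ \forall w\in V(\FC),\qquad g_v(x)>0\ \Rightarrow\ \|x-v\|\le\eta(\FC).
\end{equation}
Choose any vertex $v_0$ and put $\CG(\FC):=\{g_v:v\in V(\FC),\ v\ne v_0\}$.

\begin{proposition}[Radius of the moment set]\label{prop:radius}
If $\CY\subseteq U(\FC)$ is compact and $\mu\in\CP_1(\CY)$, then $\Wbar(\mu,[\mu]_{\CG(\FC)})\le2\eta(\FC)$.
\end{proposition}

\begin{proof}
Deferred to Section~\ref{ssec:proof-mesh}.
\end{proof}

\subsection{Controlling the mesh size}

A \emph{bisection step} selects a longest edge $[a,b]$ of the whole collection, with ties broken arbitrarily, and cuts every simplex having both $a$ and $b$ as vertices into two \emph{halves}. One half is obtained by replacing the vertex $a$ with $c:=(a+b)/2$, and the other by replacing $b$ with $c$. The remaining simplices are kept.

\begin{proposition}[Longest-edge bisection in any norm]\label{prop:bisection}
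Let $\FC^{(0)}$ be a triangulation, and for $r\ge0$ let $\FC^{(r+1)}$ arise from $\FC^{(r)}$ by a bisection step.
\begin{enumerate}[label=(\roman*)]
\item Each $\FC^{(r)}$ is a triangulation, and $U(\FC^{(r)})=U(\FC^{(0)})$.
\item $\eta(\FC^{(r)})\to0$ as $r\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Deferred to Section~\ref{ssec:proof-mesh}.
\end{proof}

\begin{remark}\label{rmk:norm}
A new edge need not be shorter than the bisected one. In the maximum norm, all edges of the triangle with vertices $(0,0),(1,0),(1,1)$ have length~$1$. Bisecting the vertical edge creates the edge from $(0,0)$ to $(1,\frac12)$, which has length $1$ in that norm and Euclidean length $\sqrt5/2$. So the estimate with factor $\sqrt3/2$ in the proof of \cite[Proposition~3.7(i)]{NX} is not available for general norms.
\end{remark}

\section{The numerical method}\label{sec:algo}

The following assumptions are those of \cite[Settings~3.8 and~4.1]{NX}.

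\begin{setting}\label{sett}
For $i=1,\ldots,N$, the set $\CX_i\subset\R^{d_i}$ is compact, its metric comes from a norm, $\FC_i$ is a triangulation with $U(\FC_i)\supseteq\CX_i$, and $\CG_i:=\CG(\FC_i)$. The cost $f$ is $L_f$-Lipschitz on $\BX$, where $L_f>0$. In addition, \ref{C1} or \ref{C2} is satisfied.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} For every $i$, we have $\supp(\mu_i)=\CX_i$ and $\aff(\CX_i\cap C)=\R^{d_i}$ for all $C\in\FC_i$.
\item\label{C2} For every $i$, we have $V(\FC_i)\subseteq\CX_i$, and every hat function of $\FC_i$ has positive $\mu_i$-integral.
\end{enumerate}
\end{setting}

Arrange the functions in $\CG_i$ into a vector $\bg_i$ and let $\bar\bg_i:=\int\bg_i\dd\mu_i$. With $m:=\sum_i|\CG_i|$, write $\bg(\bx):=(\bg_1(x_1),\ldots,\bg_N(x_N))\in[0,1]^m$ and $\bar\bg:=(\bar\bg_1,\ldots,\bar\bg_N)$, and split $\by\in\R^m$ into blocks $\by_i$ in the same way. A non-empty finite set $S\subseteq\BX$ determines a linear program and its dual:
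\begin{align*}
\LP(S):&\quad\text{maximize } y_0+\langle\bar\bg,\by\rangle\ \text{ subject to } y_0+\langle\bg(\bx),\by\rangle\le f(\bx)\ \ \forall\bx\in S,\\
\LP^*(S):&\quad\text{minimize } \textstyle\int f\dd\nu\ \text{ over probability measures $\nu$ on $S$ with } \int\bg\dd\nu=\bar\bg.
\end{align*}
We call $S$ \emph{admissible} if, for every $\alpha\in\R$, the feasible points of $\LP(S)$ with value at least $\alpha$ form a bounded set. In \cite{NX} these superlevel sets are also required to be non-empty for all $\alpha$ up to the optimal value. This is automatic, because $\LP(S)$ is feasible and its superlevel sets are then compact.

\begin{proposition}[Initial constraints]\label{prop:start}
Under Setting~\ref{sett}, an admissible set exists.
\end{proposition}

\begin{proof}
Deferred to Section~\ref{ssec:proof-algo}.
\end{proof}

The procedure below is \cite[Algorithm~2]{NX} with its cutting-plane subroutine written out. As in \cite{NX}, each line is carried out exactly, and the global minimization in Line~3 is supplied by an oracle.

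\begin{algo}[Neufeld and Xiang]\label{alg}
Fix a tolerance $\eL>0$.
\begin{enumerate}[label=\arabic*.]
\item Let $S$ be any admissible set.
\item Compute optimal solutions $(y_0,\by)$ of $\LP(S)$ and $\hat\mu$ of $\LP^*(S)$.
\item Compute $s:=\min_{\bx\in\BX}\{f(\bx)-\langle\bg(\bx),\by\rangle\}$ and a minimizer $\bx^\star$.
\item If $y_0-s>\eL$, add to $S$ any finite subset of $\BX$ containing $\bx^\star$ and go to Line~2.
\item Let $\tilde\mu$ be any reassembly of $\hat\mu$, and let $\tilde h_i:=\frac sN+\langle\bg_i(\cdot),\by_i\rangle$ for $i=1,\ldots,N$.
\item Return $\tilde\mu$, $(\tilde h_i)_{i=1}^N$, $\LB:=s+\langle\bar\bg,\by\rangle$, $\UB:=\int f\dd\tilde\mu$, and $\esub:=\UB-\LB$.
\end{enumerate}
\end{algo}

\begin{theorem}[{Properties of Algorithm~\ref{alg}; \cite[Theorem~4.8]{NX}}]\label{thm:main}
Assume Setting~\ref{sett}. Let $\rho_i\ge\Wbar(\mu_i,[\mu_i]_{\CG_i})$ for every $i$, and put $\etheo:=\eL+L_f\sum_{i=1}^N\rho_i$. Whatever choices are made in Algorithm~\ref{alg}, every line can be executed and the algorithm stops after finitely many iterations. Moreover:
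\begin{enumerate}[label=(\roman*)]
\item $\LB\le\aOT\le\UB$ and $\UB-\LB=\esub\le\etheo$.
\item The measure $\tilde\mu$ is $\esub$-optimal for \eqref{eqn:ot}, and its value is $\UB$.
\item The functions $(\tilde h_i)_{i=1}^N$ are $\esub$-optimal for \eqref{eqn:dual}, and their value is $\LB$.
\item Suppose that $\supp(\mu_i)=\CX_i=U(\widetilde\FC_i)$ for some triangulation $\widetilde\FC_i$, for every $i$, and let $0<\eL<\epsilon$. Finitely many bisection steps turn $\widetilde\FC_i$ into a triangulation $\FC_i$ with
\[
\eta(\FC_i)\le\frac{\epsilon-\eL}{2NL_f}.
\]
These triangulations satisfy Setting~\ref{sett}, and with them the algorithm returns $\esub\le\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Deferred to Section~\ref{ssec:proof-algo}.
\end{proof}

\section{Extended results: costs that are not globally Lipschitz}\label{sec:ext}

We return to Polish spaces and arbitrary sets $\CG_i\subseteq\CL^1(\mu_i)$. Let $\lspan_1(\CG_i)$ be the linear span of $\CG_i$ and the constants, and consider
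\begin{equation}
\arel:=\inf\bigg\{\int f\dd\hat\mu:\hat\mu\in\CP_1(\BX),\ \hat\mu_i\in[\mu_i]_{\CG_i}\ \ \forall 1\le i\le N\bigg\}.\tag{$\mathsf{OT}_{\mathsf{relax}}$}\label{eqn:relax}
\end{equation}

\begin{theorem}[Approximation error in Polish spaces]\label{thm:polish}
Let $f:\BX\to\R$ be Borel, let $F:\BX\to\R$ be $L_f$-Lipschitz, and let $\hat\bx\in\BX$. Suppose that $\underline f_i,h_i\in\lspan_1(\CG_i)$ and $\overline f_i\in\CL^1(\mu_i)$ satisfy $d_{\CX_i}(\hat x_i,\cdot)\le h_i$ for every $i$, and that
\begin{equation}\label{eqn:envelope}
\sum_{i=1}^N\underline f_i(x_i)\le f(\bx)-F(\bx)\le\sum_{i=1}^N\overline f_i(x_i)\qquad\forall\bx\in\BX.
\end{equation}
Put $\tau:=\sum_i\int(\overline f_i-\underline f_i)\dd\mu_i$ and $\Delta:=\tau+L_f\sum_i\Wbar(\mu_i,[\mu_i]_{\CG_i})$. Then $\Delta<\infty$ and $\arel>-\infty$. If $\hat\mu$ is feasible for \eqref{eqn:relax} and $\tilde\mu$ is a reassembly of $\hat\mu$, then $f\in\CL^1(\tilde\mu)$ and
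\begin{equation}\label{eqn:general}
\int f\dd\tilde\mu\le\int f\dd\hat\mu+\tau+L_f\sum_{i=1}^NW_1(\hat\mu_i,\mu_i).
\end{equation}
Consequently $0\le\aOT-\arel\le\Delta$, and every reassembly of an $\epsilon_0$-optimal solution of \eqref{eqn:relax} is $(\epsilon_0+\Delta)$-optimal for \eqref{eqn:ot}.
\end{theorem}

\begin{proof}
Deferred to Section~\ref{ssec:proof-ext}.
\end{proof}

\begin{remark}[{Comparison with \cite[Theorem~2.11]{NX}}]\label{rmk:counter}
That theorem asserts the same conclusions for $F=f\mathbf{1}_D$, where $D\ni\hat\bx$ is a Borel set, but it requires the Lipschitz property only on $D$. Theorem~\ref{thm:polish} recovers it whenever $f\mathbf{1}_D$ is $L_f$-Lipschitz on $\BX$, and in particular for $D=\BX$. For general $D$ it is false, as the following example shows.

Take $\CX_i=\{0,1,2\}\subset\R$, $\mu_i=\frac12(\delta_0+\delta_2)$, $\CG_i=\{\mathrm{id}\}$, and
\[
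f(\bx)=\max\{x_1+\cdots+x_N,\,1\},\qquad D=\{\mathbf{0}\},\qquad\underline f_i=\overline f_i=h_i=\mathrm{id},\qquad L_f=\tfrac18.
\]
The cost is continuous and non-negative, and $f-f\mathbf{1}_D=\sum_ix_i$, so all hypotheses of \cite[Theorem~2.11]{NX} hold, with $\tau=0$. Each moment set consists of the mixtures of $\mu_i$ and $\delta_1$ and has radius $1$. Thus $\Delta=N/8$. Since $f\ge\sum_ix_i$, the measure $\hat\mu=\delta_{(1,\ldots,1)}$ is optimal for \eqref{eqn:relax}, with value $N$. Every coupling of $\mu_1,\ldots,\mu_N$ is a reassembly of this Dirac measure.

For $N=1$ we get $\aOT-\arel=\frac12>\Delta$. For $N=2$ we have $\aOT=2$, attained by $\frac12(\delta_{(0,2)}+\delta_{(2,0)})$, while the reassembly $\frac12(\delta_{(0,0)}+\delta_{(2,2)})$ costs $\frac52>2+\Delta$. This contradicts parts (i), (iv), and (v) of that theorem. Its proof omits the mass that reassembly moves between $D$ and $\BX\setminus D$.
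\end{remark}

\section{Proofs of theoretical results}\label{sec:proofs}

\subsection{Proof of the result in Section~\ref{sec:approx}}\label{ssec:proof-approx}

\begin{proof}[Proof of Lemma~\ref{lem:reassembly}]
By \ref{F1}, choose an optimal coupling of $\hat\mu_i$ and $\mu_i$, and let $K_i(x_i,\cdot)$ be the conditional law of its second coordinate given the first. (In Algorithm~\ref{alg}, $\hat\mu$ has finite support, so this conditioning is elementary.) Under
\[
\gamma(\mathrm{d}\bx,\mathrm{d}\bz):=\hat\mu(\mathrm{d}\bx)\,K_1(x_1,\mathrm{d}z_1)\cdots K_N(x_N,\mathrm{d}z_N),
\]
each pair $(x_i,z_i)$ has the chosen optimal law, so the law of $\bz$ is a reassembly. For the inequality, integrate $F(\bz)-F(\bx)\le L\sum_id_{\CX_i}(x_i,z_i)$ against the measure $\gamma$ of Definition~\ref{def:reassembly}.
\end{proof}

\subsection{Proofs of results in Section~\ref{sec:mesh}}\label{ssec:proof-mesh}

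\begin{proof}[Proof of Lemma~\ref{lem:bary}]
Let $A:=V(C)\cap V(C')$. The simplices meet in a common face exactly when $C\cap C'=\conv(A)$. A point of $\conv(A)$ is the mean of a probability measure on $A$, and by uniqueness this measure is both $\lambda^C_x$ and $\lambda^{C'}_x$. Conversely, if $\lambda^C_x=\lambda^{C'}_x$, then this measure is concentrated on $A$, so $x\in\conv(A)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radius}]
Let $\nu\in[\mu]_{\CG(\FC)}$. The hat functions sum to $1$, so $p_v:=\int g_v\dd\mu=\int g_v\dd\nu$ for every vertex $v$, including $v_0$. Hence
\[
\gamma:=\sum_{v:\,p_v>0}\frac{1}{p_v}\,(g_v\mu)\otimes(g_v\nu)
\]
has marginals $\sum_vg_v\mu=\mu$ and $\sum_vg_v\nu=\nu$. For $\gamma$-almost every $(x,z)$, some $v$ has $g_v(x)g_v(z)>0$, and then $\|x-z\|\le\|x-v\|+\|v-z\|\le2\eta(\FC)$ by \eqref{eqn:hat}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bisection}]
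(i) It suffices to treat one step, which cuts $[a,b]$ at its midpoint $c$. For a probability measure $\lambda$ with finite support, define
\[
T\lambda:=\lambda+\min\{\lambda(a),\lambda(b)\}\,\sigma,\qquad\text{where }\sigma:=2\delta_c-\delta_a-\delta_b.
\]
This is a probability measure with the same mean, and it vanishes at $a$ or at $b$. Applying this to $\lambda^C_x$ shows that a cut simplex $C$ is the union of its halves. The halves have the same affine hull as $C$, so they are $d$-simplices.

Let $C'$ belong to the new collection, and let $C$ be the old simplex it comes from. We claim that
\begin{equation}\label{eqn:T}
\lambda^{C'}_x=T\lambda^C_x\qquad\forall x\in C'.
\end{equation}
If $C$ is not cut, then $C'=C$ and the minimum in $T$ is zero. Otherwise we may assume that $c$ replaces $a$. With $t:=\frac12\lambda^{C'}_x(c)$, the measure $\lambda^{C'}_x-t\sigma$ is a probability measure on $V(C)$ with mean $x$, so it equals $\lambda^C_x$. Its masses at $a$ and $b$ are $t$ and $t+\lambda^{C'}_x(b)$. Their minimum is $t$, which proves \eqref{eqn:T}.

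By Lemma~\ref{lem:bary}, the right-hand side of \eqref{eqn:T} depends only on $x$. So does the left-hand side, and the same lemma shows that the new collection is a triangulation.

(ii) Let $h:=\eta(\FC^{(0)})$, $K:=\binom{d+1}{2}$, and $\theta:=1-2^{-K}$. The mesh size never increases. It suffices to show that it eventually becomes at most $\theta h$, because the argument can then be restarted. Suppose instead that every bisected edge is longer than $\theta h$.

Every step cuts a simplex, and each generation of descendants of $\FC^{(0)}$ is finite. So there is a chain $C_0\supset C_1\supset\cdots\supset C_{K+1}$ in which each simplex is a half of its predecessor. Label the vertices of $C_0$ by $0,\ldots,d$, and let each midpoint inherit the label of the vertex it replaces. The edges along the chain are then identified with the $K$ pairs of labels.

Define the \emph{slack} of an edge as $h$ minus its length, which is non-negative. When $c=(a+b)/2$ replaces $a$, every other vertex $w$ satisfies
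\[
\|c-w\|\le\tfrac12\|a-w\|+\tfrac12\|b-w\|\le\tfrac12\|a-w\|+\tfrac12h.
\]
Thus a cut leaves every edge with at least half of its slack. The bisected edge itself is left with slack at least $h/2$. Two of the $K+1$ cuts bisect the same pair of labels, and at most $K-1$ cuts lie between them. Just before the later one, that edge has slack at least $2^{-K}h$, hence length at most $\theta h$. This is a contradiction.
\end{proof}

\subsection{Proofs of results in Section~\ref{sec:algo}}\label{ssec:proof-algo}

\begin{proof}[Proof of Proposition~\ref{prop:start}]
Fix $i$ and $\by_i$, and put $u:=\langle\bg_i(\cdot)-\bar\bg_i,\by_i\rangle$ on $U(\FC_i)$, so that $\int u\dd\mu_i=0$. We claim that $u\le0$ on $\CX_i$ forces $\by_i=\mathbf{0}$; a similar observation appears in the proof of \cite[Proposition~2.16]{NX}.

Under \ref{C1}, continuity and full support give $u=0$ on $\CX_i$. As $u$ is affine on each $C\in\FC_i$ and $\aff(\CX_i\cap C)=\R^{d_i}$, it vanishes on each $C$. Under \ref{C2}, we have $0=\int u\dd\mu_i=\sum_vu(v)\int g_v\dd\mu_i$, where all $u(v)\le0$ and all weights are positive. In both cases $u$ vanishes at every vertex. By \eqref{eqn:hat}, the entries of $\by_i$ are the differences $u(v)-u(v_0)$, so the claim follows.

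Given $\by\ne\mathbf{0}$, we can thus choose the coordinates $x_i$ separately to get $\langle\bg(\bx)-\bar\bg,\by\rangle>0$. In other words, the open half-spaces $\{\by:\langle\bg(\bx)-\bar\bg,\by\rangle>0\}$, indexed by $\bx\in\BX$, cover the unit sphere of $\R^m$. Let $S$ index a finite subcover. By compactness of the sphere and homogeneity, there is $\kappa>0$ with
\[
\max_{\bx\in S}\,\langle\bg(\bx)-\bar\bg,\by\rangle\ge\kappa\|\by\|_2\qquad\forall\by\in\R^m.
\]
If $(y_0,\by)$ is feasible for $\LP(S)$ and has value at least $\alpha$, then
\[
\alpha-\langle\bar\bg,\by\rangle\le y_0\le f(\bx)-\langle\bg(\bx),\by\rangle\qquad\forall\bx\in S.
\]
Comparing the outer terms gives $\kappa\|\by\|_2\le\max f-\alpha$, and then the same inequalities bound $y_0$. So $S$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: every line can be executed.} Proposition~\ref{prop:start} takes care of Line~1. Let $S_0$ be the set chosen there, and let $B$ be the compact set of feasible points of $\LP(S_0)$ with value at least $\min f$. For finite $S\supseteq S_0$, the feasible points of $\LP(S)$ with value at least $\min f$ form a closed subset of $B$ that contains $(\min f,\mathbf{0})$. Hence $\LP(S)$ has optimal solutions, and they all lie in $B$. By \ref{F2}, $\hat\mu$ exists and
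\begin{equation}\label{eqn:lp}
\int f\dd\hat\mu=y_0+\langle\bar\bg,\by\rangle.
\end{equation}
Line~3 minimizes a continuous function on a compact set, and Line~5 is possible by Lemma~\ref{lem:reassembly}.

\emph{Step 2: termination.} Let $(y_0,\by)$ be an iterate at which the algorithm does not stop, let $\bx^\star$ be the point found in Line~3, and let $(y_0',\by')$ be any later iterate. Since $\bx^\star$ has been added to $S$,
\[
y_0'+\langle\bg(\bx^\star),\by'\rangle\le f(\bx^\star)<y_0+\langle\bg(\bx^\star),\by\rangle-\eL.
\]
As $\bg(\bx^\star)\in[0,1]^m$, the two iterates are more than $\eL$ apart in the $\ell^1$-norm. The compact set $B$ contains no infinite sequence that is separated in this way, so the algorithm stops.

\emph{Step 3: statements (i)--(iii).} The measure $\tilde\mu$ is feasible for \eqref{eqn:ot} with value $\UB$. By the definition of $s$, we have $\sum_i\tilde h_i(x_i)=s+\langle\bg(\bx),\by\rangle\le f(\bx)$ on $\BX$, so $(\tilde h_i)_{i=1}^N$ is feasible for \eqref{eqn:dual} with value $\LB$. Integrating the constraint of \eqref{eqn:dual} against any coupling gives $\aOT^*\le\aOT$. Therefore
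\[
\LB\le\aOT^*\le\aOT\le\UB,
\]
and both solutions are $\esub$-optimal. The constraint $\int\bg\dd\hat\mu=\bar\bg$ says that $\hat\mu_i\in[\mu_i]_{\CG_i}$ for every $i$. By \eqref{eqn:lp}, Lemma~\ref{lem:reassembly}, and the stopping rule,
\[
\esub=\bigg(\int f\dd\tilde\mu-\int f\dd\hat\mu\bigg)+(y_0-s)\le L_f\sum_{i=1}^N\rho_i+\eL=\etheo.
\]

\emph{Step 4: statement (iv).} Proposition~\ref{prop:bisection} gives triangulations $\FC_i$ with $U(\FC_i)=\CX_i$ and the required mesh size. Every $C\in\FC_i$ is a $d_i$-simplex contained in $\CX_i=\supp(\mu_i)$, so \ref{C1} holds. By Proposition~\ref{prop:radius}, we may apply (i) with $\rho_i:=2\eta(\FC_i)$. This yields
\[
\esub\le\eL+2L_f\sum_{i=1}^N\eta(\FC_i)\le\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of the result in Section~\ref{sec:ext}}\label{ssec:proof-ext}

\begin{proof}[Proof of Theorem~\ref{thm:polish}]
For $\nu\in[\mu_i]_{\CG_i}$, we have $W_1(\mu_i,\nu)\le\int d_{\CX_i}(\hat x_i,\cdot)\dd(\mu_i+\nu)\le2\int h_i\dd\mu_i$. Thus $\Delta<\infty$. Next,
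\[
f(\bx)\ge F(\hat\bx)+\sum_{i=1}^N(\underline f_i-L_fh_i)(x_i),
\]
and the right-hand side has the same finite integral under every feasible $\hat\mu$. So $\int f\dd\hat\mu$ is well defined in $(-\infty,\infty]$, and $\arel>-\infty$.

The Lipschitz function $F$ is integrable under $\hat\mu$ and $\tilde\mu$. By \eqref{eqn:envelope}, $f\in\CL^1(\tilde\mu)$ and
\[
\int f\dd\tilde\mu\le\int F\dd\tilde\mu+\sum_{i=1}^N\int\overline f_i\dd\mu_i,\qquad
\int f\dd\hat\mu\ge\int F\dd\hat\mu+\sum_{i=1}^N\int\underline f_i\dd\mu_i,
\]
where the second inequality uses $\underline f_i\in\lspan_1(\CG_i)$. Lemma~\ref{lem:reassembly} now gives \eqref{eqn:general}, and hence $\aOT\le\int f\dd\tilde\mu\le\int f\dd\hat\mu+\Delta$. Every feasible $\hat\mu$ has a reassembly, and $\arel\le\aOT$ because couplings are feasible for \eqref{eqn:relax}. The last two assertions follow.
\end{proof}

\end{document}
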